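# Sampled-Data Observers for Linear Kuramoto-Sivashinsky Systems with Non-Local Output: Super-Exponential Convergence and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast the state of a Linear Kuramoto-Sivashinsky (LK-S) system can be estimated from noisy samples of one non-local output. For every detectable system we construct an observer that is Input-to-Output Stable (IOS) for all sampling schedules with gaps at most $T$. The bound $T$ is arbitrary and is not used in the design. If some mode is unobservable, the error decays at the rate of the slowest such mode. Otherwise it decays faster than every exponential, and the noise gain remains finite. If, in the latter case, the Fourier coefficients of the output kernel satisfy $\ln(1/|c_n|)=o(n^5)$, the transient bound is $\exp\left(-(1+o(1))\pi^4t^5/(5T^4)\right)$, and no estimator can improve the constant $\pi^4/(5T^4)$ in the worst case. The noise gain has the optimal order of growth as $T\to\infty$.

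## 1 Introduction

Observers for Partial Differential Equations (PDEs) usually receive their measurements at discrete and irregular times. Many designs start from a continuous-time observer and treat sampling as a perturbation. The missing output is replaced either by a held value, as in [4], or by an inter-sample predictor, as in [2,3]. One obtains exponential convergence as long as the sampling gaps stay below a Maximum Allowable Sampling Period (MASP).

For LK-S systems with a non-local output, this program was carried out by Karafyllis and Ahmed-Ali [1]. Their Theorem 1 gives exponential IOS estimates in $L^2$, $H^2$ and $H^4$ under a small-gain condition that limits the gaps. Later work includes adaptive observers for LK-S systems with delayed measurements [5], and local observer-based stabilization of the nonlinear equation at any prescribed exponential rate [6]. The latter uses continuous-time outputs whose number grows with the rate. For the heat equation, any prescribed exponential rate was obtained in [7] from discrete-time observations on a subdomain.

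Other works reconstruct the state directly from the samples. An observable system of dimension $n$ with real spectrum is determined by any $n$ samples [8,9], and total positivity has been used to study the worst-case effect of noise on this reconstruction [10]. For parabolic PDEs, [11,12] recover initial data from one sensor at geometrically growing times. They match the latest sample with the slowest mode, the preceding sample with the next mode, and so on. Our estimates use the same matching. Super-exponential accuracy also appears in the identification of Sturm-Liouville eigenvalues under structured perturbations [13]. To our knowledge, none of these works gives an observer with super-exponential convergence and a finite gain for arbitrary bounded noise, or determines the best possible rate of such an observer.

Here we use interpolation on a growing number of modes, and improve Theorem 1 of [1] as follows.

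(i) Under detectability, which is also necessary, one observer works for every bound $T$ on the gaps. No lower bound on the gaps is required, and an unknown distributed disturbance is allowed.

(ii) If some mode is unobservable, the observer attains the best possible exponential rate. Otherwise it forgets the initial error, past noise and past disturbances super-exponentially.

(iii) If all modes are observable and $\ln(1/|c_n|)=o(n^5)$, the optimal worst-case $L^2$ transient is $\exp\left(-(1+o(1))\pi^4t^5/(5T^4)\right)$. If $\ln(1/|c_n|)=o(n^4)$, the observer is optimal for large times up to an arbitrarily small time shift.

(iv) The noise gain is optimal for $T\ge1$, up to a factor independent of $T$.

When only finitely many modes are corrected, the construction is close to classical deadbeat estimation. The main contributions are the estimates that are uniform in the number of modes and the matching lower bounds.

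**Notation**

* $\mathbb R_+=[0,+\infty)$ and $s_+=\max(s,0)$. Empty sums equal $0$, empty products equal $1$, and $\inf\emptyset=+\infty$.
* $u[t]$ is the profile $u(t,\cdot)$. The norm and inner product of $L^2=L^2(0,1)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.
* $\phi_0\equiv1$ and $\phi_n(x)=\sqrt2\cos(n\pi x)$ for $n\ge1$. For $r\ge0$, $X_r$ is the space of $h\in L^2$ with $\|h\|_r^2:=\sum_{n\ge0}(1+n^2\pi^2)^r\langle h,\phi_n\rangle^2<\infty$.
* A *schedule* is a divergent sequence $0=t_0<t_1<\cdots$. The set of schedules with $t_{j+1}-t_j\le T$ for all $j$ is denoted by $\Sigma_T$.

## 2 System Description and Assumptions

Consider the system

$$u_t=-u_{xxxx}-qu_{xx}+f+g,\qquad t>0,\ x\in(0,1),\tag{1}$$

$$u_x(t,0)=u_{xxx}(t,0)=u_x(t,1)=u_{xxx}(t,1)=0,\tag{2}$$

$$y(t_j)=\langle c,u[t_j]\rangle+\xi(t_j),\qquad j=0,1,\dots\tag{3}$$

The constant $q\in\mathbb R$, the kernel $c\in L^2$ and the input $f\in L^1_{loc}(\mathbb R_+;L^2)$ are known. The disturbance $g\in L^1_{loc}(\mathbb R_+;L^2)$ and the noise $\xi$ are unknown. The system of [1] has $g=0$.

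Set $\mu_n=-n^2\pi^2(n^2\pi^2-q)$, $c_n=\langle c,\phi_n\rangle$ and $S(t)h=\sum_ne^{\mu_nt}\langle h,\phi_n\rangle\phi_n$. We work with the mild solution

$$u[t]=S(t)u_0+\int_0^tS(t-\tau)(f[\tau]+g[\tau])\,d\tau,\tag{4}$$

which is the solution of [1] for the more regular data used there.

The eigenvalue $\mu_n$ has an eigenfunction orthogonal to $c$ exactly when $c_n=0$ or $\mu_n$ is multiple. The decay rate of the slowest unobservable mode is therefore

$$\sigma^*=\inf\{-\mu_n:\ c_n=0\ \text{ or }\ \mu_n=\mu_m\text{ for some }m\ne n\}.\tag{5}$$

Thus $\sigma^*=+\infty$ if and only if all $c_n\neq0$ and $q\ne(n^2+m^2)\pi^2$ for all distinct $n,m\ge 0$. Our assumption is detectability.

**(D):** $\sigma^*>0$.

By the Hautus test, (D) is equivalent to Assumption (A) of [1]. It is implied by Assumption (B), under which Theorem 1 of [1] is stated.

Choose a design rate $\sigma\in(0,\sigma^*]$. The value $\sigma=+\infty$ is allowed when $\sigma^*=+\infty$. The eigenvalues greater than $-\sigma$ are simple, and we list them as $\nu_0>\nu_1>\cdots$. The list contains $\mu_0=0$. Let $N$ be its last index, with $N=\infty$ when $\sigma=+\infty$. For $m\le N$, let $\psi_m$ be the function $\phi_n$ with eigenvalue $\nu_m$, and put $b_m=\langle c,\psi_m\rangle\ne0$. If $N<\infty$, we set $\nu_m=-\sigma$ for $m>N$.

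Let $n_*$ be the least positive integer with $n_*^2\pi^2>q$. Then $\mu_n\ge0$ for $n<n_*$. For $n\ge n_*$ we have $\mu_n<0$ and

$$\mu_n-\mu_{n+1}=(2n+1)\pi^2\left((n+1)^2\pi^2+n^2\pi^2-q\right)\ge\pi^4(n+1)^3 .$$

Hence $(\nu_m,\psi_m,b_m)=(\mu_m,\phi_m,c_m)$ for $n_*\le m\le N$, and there is $\alpha>0$ such that

$$\nu_{k-1}-\nu_k\ge\alpha k^3,\qquad 1\le k\le N.\tag{6}$$

## 3 Sampled-Data Observer Design

Besides $\sigma$, the observer has as parameters positive numbers $d_1,d_2,\dots$, which keep the samples used for interpolation apart. Define

$$E_m=\exp\Big(-\sum_{i=1}^m(\nu_i-\nu_m)d_i\Big),\qquad \Gamma_r=\sum_{m=0}^N\frac{E_m\|\psi_m\|_r}{|b_m|}.\tag{7}$$

If $N<\infty$, every positive sequence $(d_k)$ is called *admissible*. If $N=\infty$, admissibility means that

$$\inf_{k\ge1}k^2d_k>0\qquad\text{and}\qquad\Gamma_r<\infty\ \text{ for all }r\ge0.\tag{8}$$

**Proposition 1:** *Let $\sigma=\sigma^*=+\infty$ and $\delta>0$.*

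*(a) An admissible sequence exists.*

*(b) If $\ln(1/|c_n|)=O(n^5)$, a bounded admissible sequence exists.*

*(c) If $\ln(1/|c_n|)=o(n^5)$, there is an admissible sequence with $d_k\le\delta$ and $d_k\to0$.*

*(d) If $\ln(1/|c_n|)=o(n^4)$, the sequence $d_k=\delta/(k(k+1))$ is admissible.*

Given an initial guess $\hat u_0\in L^2$, let $v[t]=S(t)\hat u_0+\int_0^tS(t-\tau)f[\tau]d\tau$. At each sampling time $t_j$ the observer takes three steps.

i) It selects nodes backwards in time. It sets $s_0=t_j$ and, for $k=1,2,\dots$, as long as $k\le N$ and $s_{k-1}\ge d_k$,

$$s_k=\max\{t_i:\ t_i\le s_{k-1}-d_k\}.\tag{9}$$

Let $n_j\le\min(j,N)$ be the index of the last node.

ii) It finds $z_j\in\operatorname{span}\{\psi_0,\dots,\psi_{n_j}\}$ such that

$$\langle c,v[s_k]+S(s_k)z_j\rangle=y(s_k),\qquad k=0,\dots,n_j.\tag{10}$$

iii) It outputs

$$\hat u[t]=v[t]+S(t)z_j,\qquad t\in[t_j,t_{j+1}).\tag{11}$$

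Between samples, $\hat u$ solves (1), (2) with $g=0$. At each sample, finitely many of its modes jump.

To describe the performance, let $T>0$, $a_0=0$ and $a_k=kT+d_1+\dots+d_k$. Let $\rho(s)=\nu_k$ for $s\in[a_k,a_{k+1})$, and define

$$\beta(t)=\exp\Big(\int_0^t\rho(s)ds\Big)=\exp\Big(\nu_0t-\sum_{i\ge1}(\nu_{i-1}-\nu_i)(t-a_i)_+\Big).\tag{12}$$

The logarithmic slope of $\beta$ moves from $\nu_{k-1}$ to $\nu_k$ after a time $T+d_k$.

**Theorem 1:** *Assume (D). Let $\sigma\in(0,\sigma^*]$ and let $(d_k)$ be admissible. Then (10) is always uniquely solvable. For each $r\ge0$ there is a constant $M_r$, depending only on $r,q,c,\sigma$ and $(d_k)$, with the following property.*

**(P)** *For every $T>0$, every schedule in $\Sigma_T$, all $u_0,\hat u_0\in L^2$ with $\hat u_0-u_0\in X_r$, all $f\in L^1_{loc}(\mathbb R_+;L^2)$, $g\in L^1_{loc}(\mathbb R_+;X_r)$, every noise $\xi$ and all $t\ge0$,*

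$$\|\hat u[t]-u[t]\|_r\le M_r\Big(\beta(t)\|\hat u_0-u_0\|_r+\max_{t_i\le t}\beta(t-t_i)|\xi(t_i)|+\int_0^t\beta(t-\tau)\|g[\tau]\|_r\,d\tau\Big).\tag{13}$$

We compare this observer with all others. An *estimator* is any rule, linear or not, that produces $\hat u[t]\in L^2$ from $t$, $\hat u_0$, $f$, the entire schedule and the samples $y(t_i)$ with $t_i\le t$. It has *performance $(\Phi,\gamma)$ on $\Sigma_T$* if $\gamma\in\mathbb R_+$, the function $\Phi:\mathbb R_+\to\mathbb R_+$ tends to $0$ at infinity, and

$$\|\hat u[t]-u[t]\|\le\Phi(t)\|\hat u_0-u_0\|+\gamma\max_{t_i\le t}|\xi(t_i)|\tag{14}$$

for all $t\ge0$, all schedules in $\Sigma_T$ and all data with $g=0$. By Theorem 1, the observer (9)–(11) has performance $(M_0\beta,\,M_0\sup\beta)$.

When $\sigma=\sigma^*=+\infty$, let $B_T$ be the function (12) with all $d_k$ replaced by $0$:

$$B_T(t)=\exp\Big(\int_0^t\nu_{\lfloor s/T\rfloor}ds\Big)=\exp\Big(\nu_0t-\sum_{i\ge1}(\nu_{i-1}-\nu_i)(t-iT)_+\Big).\tag{15}$$

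**Theorem 2:** *Let $T>0$, and suppose that some estimator has performance $(\Phi,\gamma)$ on $\Sigma_T$. Then:*

*(a) Assumption (D) holds. If $\sigma^*<+\infty$, then $\Phi(t)\ge e^{-\sigma^*t}$ for all $t\ge0$.*

*(b) $\gamma\ge\|c\|^{-1}\prod_{n:\,\mu_n>0}\left(e^{\mu_nT}-1\right)$.*

*(c) If $\sigma=\sigma^*=+\infty$, then for each $\delta\in(0,T]$ there is $C>0$, depending only on $q,c,\delta$, such that*

$$\Phi(t)\ge C\,\frac{B_T(t+\delta)}{\Lambda(t)}\quad\text{for }t\ge T,\qquad\text{where }\ \Lambda(t)=\Big(\sum_{m\le 2+t/T}b_m^{-2}\Big)^{1/2}.\tag{16}$$

*(d) If $\limsup_{t\to\infty}t^{-5}\ln\Phi(t)<0$, then $\sigma^*=+\infty$ and $\ln(1/|c_n|)=O(n^5)$.*

The two theorems match in the following sense.

**Corollary 1:** *Assume (D) and take $\sigma=\sigma^*$. Let $T>0$, and let $(\Phi,\gamma)$ be the performance on $\Sigma_T$ of an arbitrary estimator.*

*(a) If $\sigma^*<+\infty$, then $\beta(t)=O(e^{-\sigma^*t})$, whereas $\Phi(t)\ge e^{-\sigma^*t}$.*

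*(b) If $\sigma^*=+\infty$, then $t^{-1}\ln\beta(t)\to-\infty$. An estimator with $\limsup t^{-5}\ln\Phi(t)<0$ exists if and only if $\ln(1/|c_n|)=O(n^5)$.*

*(c) If $\sigma^*=+\infty$, $\ln(1/|c_n|)=o(n^5)$ and $(d_k)$ is chosen as in Proposition 1(c), then*

$$\lim_{t\to\infty}\frac{\ln\beta(t)}{t^5}=-\frac{\pi^4}{5T^4}\le\liminf_{t\to\infty}\frac{\ln\Phi(t)}{t^5}.\tag{17}$$

*(d) If $\sigma^*=+\infty$, $\ln(1/|c_n|)=o(n^4)$, $\delta>0$ and $d_k=\delta/(2k(k+1))$, then for all sufficiently large $t$*

$$M_0\beta(t)\le B_T(t-\delta),\qquad\Phi(t)\ge B_T(t+\delta).\tag{18}$$

*(e) Let $\Omega=\sum_n(\mu_n)_+$. For each admissible $(d_k)$ there are $C_1,C_2>0$, independent of $T$ and of the estimator, such that $M_0\sup\beta=C_1e^{\Omega T}$, whereas $\gamma\ge C_2e^{\Omega T}$ if $T\ge1$.*

**Remarks on Theorems 1 and 2:**

**(a)** The space $X$ of [1] is $X_4$. On it, $\|h''\|\le\|h\|_2\le\|h\|+\|h''\|$ and $\|h^{(4)}\|\le\|h\|_4\le2(\|h\|+\|h^{(4)}\|)$. So (13) with $r=0,2,4$ gives the three IOS estimates of [1, Theorem 1], with different constants, for every $T>0$.

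**(b)** The observer is not that of [1], and we make no claim about the MASP of that design. Our estimate $\hat u$ jumps at the sampling times, and the design uses the time stamps of the samples. For general schedules it stores past data. When $N=\infty$, the number of corrected modes grows without bound.

**(c)** The possibly unstable signal $v$ need not be computed. Rule (9) is monotone in $s_{k-1}$, so $n_j$ is non-decreasing. With $z_{-1}=0$, the increment $z_j-z_{j-1}$ is therefore found by interpolating the residuals left by the previous fit.

If all gaps are at least $\sup_kd_k$, then $s_k=t_{j-k}$, and only the newest of these residuals can be non-zero. The update becomes

$$\hat u[t_j]=\hat u[t_j^-]+\ell_j\left(y(t_j)-\langle c,\hat u[t_j^-]\rangle\right),\qquad \hat u[0^-]=\hat u_0,\tag{19}$$

where the gain $\ell_j$ is computed from $t_0,\dots,t_j$. No past measurement is then stored.

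**Example 1:** Let $q=\pi^2+\pi^{-2}$ and $c(x)=x$, as in [1, Example 1]. For the gain chosen there, [1] guarantees convergence for gaps below about $0.016$, at a rate smaller than $1$.

All eigenvalues are simple, $c_0c_1\ne0$ and $c_2=0$. Hence $\sigma^*=-\mu_2=12\pi^4-4\approx1165$. Taking $\sigma=\sigma^*$ gives $N=1$, $\nu_0=1$ and $\nu_1=0$. For every $T>0$, estimate (13) holds with

$$\beta(t)=e^{a_1}e^{-\sigma^*(t-a_2)}\qquad\text{for }t\ge a_2=2T+d_1+d_2.$$

Now take $c(x)=x^2$ with the same $q$. Then $c_0=1/3$ and $c_n=2\sqrt2(-1)^n/(n\pi)^2$ for $n\ge1$. Hence $\sigma^*=+\infty$, and both (17) and (18) apply.

## 4 A Particular Case

For periodic sampling with a known period, a constant gain gives the same estimate. Define

$$\ell=\sum_{m=0}^N\frac{\psi_m}{b_m}\prod_{0\le l\le N,\ l\ne m}\left(1-e^{(\nu_l-\nu_m)T}\right)^{-1}.\tag{20}$$

**Proposition 2:** *Under the hypotheses of Theorem 1, let $t_j=jT$ and suppose that $d_k\le T$ for all $k$. Then $\ell\in X_r$ for all $r\ge0$. The observer that follows (1), (2) with $g=0$ between samples, and jumps according to (19) with $\ell_j=\ell$, satisfies (13) with the same $M_r$ and $\beta$.*

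The requirement $d_k\le T$ can be met for every $T>0$ if $N<\infty$, or if $\ln(1/|c_n|)=o(n^5)$. For $N<\infty$, (20) is the classical deadbeat gain of the first $N+1$ modes. For example, the kernel $c(x)=x$ of Example 1 gives

$$\ell(x)=-\frac{\pi^2\cos(\pi x)}{2(1-e^{-T})}-\frac{2}{e^T-1}.$$

For $N=\infty$, Proposition 2 shows that super-exponential convergence does not require gains that grow with time.

## 5 Proofs

**Proof of Proposition 1:** Put $\chi_m=(\ln(1/|b_m|))_+$ and $d_k=\delta/(k(k+1))+\varepsilon_k$, with $\varepsilon_k\ge0$ to be chosen. Then $k^2d_k\ge\delta/2$, and for $m\ge1$

$$\frac{E_m}{|b_m|}\le\exp\Big(-\frac\delta2(\nu_1-\nu_m)+\chi_m-\sum_{i=1}^m(\nu_i-\nu_m)\varepsilon_i\Big).$$

We have $\nu_1-\nu_m\sim\pi^4m^4$, while $\|\psi_m\|_r$ grows polynomially. This proves (d), with $\varepsilon_k=0$. It also shows that (8) holds whenever

$$\sum_{i=1}^m(\nu_i-\nu_m)\varepsilon_i\ge\chi_m\qquad\text{for all large }m.\tag{21}$$

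For (a), take $\varepsilon_k=\chi_{k+1}/(\nu_k-\nu_{k+1})$. The term $i=m-1$ alone gives (21).

For (b), let $P_m=\sum_{i=1}^m(\nu_i-\nu_m)\sim\frac45\pi^4m^5$ and $\bar\varepsilon_k=\sup_{m\ge\max(k,2)}\chi_m/P_m$. This sequence is finite and non-increasing, and $\varepsilon_k=\bar\varepsilon_k$ satisfies (21).

In case (c) we have $\bar\varepsilon_k\to0$. Take $\varepsilon_k=\min(\bar\varepsilon_k,\delta/2)$. Then $d_k\le\delta$ and $d_k\to0$, and (21) holds as soon as $\bar\varepsilon_m\le\delta/2$. $\triangleleft$

Both theorems need a determinant bound that is uniform in the dimension. The positivity in the next lemma is classical [14], and (22) is the standard interlacing recursion for such determinants. The normalized determinant is also known as a non-collision probability for Brownian motions with drift [15]. We give a direct proof of the bounds that we use.

**Lemma 1:** *For $\omega_0>\dots>\omega_n$ and $s_0>\dots>s_n$, let*

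$$\Delta(\omega;s)=\exp\Big(-\sum_{k=0}^n\omega_ks_k\Big)\det\left(e^{\omega_ms_k}\right)_{k,m=0}^n .$$

*Then $0<\Delta\le1$. Moreover, for all $\alpha,\eta>0$ there is $\kappa(\alpha,\eta)>0$, independent of $n$, such that $\Delta\ge\kappa(\alpha,\eta)$ whenever $\omega_{k-1}-\omega_k\ge\alpha k^3$ and $s_{k-1}-s_k\ge\eta/k^2$ for $k=1,\dots,n$.*

**Proof:** For $n=0$ we have $\Delta=1$. Let $n\ge1$. Adding a constant to all $\omega_m$ does not change $\Delta$, so we may assume $\omega_0=0$. The first column then consists of ones. For $k=n,\dots,1$, subtract row $k-1$ from row $k$, and write

$$e^{\omega_ms_k}-e^{\omega_ms_{k-1}}=\int_{s_k}^{s_{k-1}}|\omega_m|e^{\omega_m\tau}d\tau .$$

Expansion along the first column and multilinearity give

$$\Delta(\omega;s)=\int\Delta(\omega_1,\dots,\omega_n;\tau_1,\dots,\tau_n)\prod_{k=1}^n|\omega_k|e^{-|\omega_k|(\tau_k-s_k)}\,d\tau,\tag{22}$$

where the integral is over $s_k<\tau_k<s_{k-1}$, $k=1,\dots,n$. Each factor of the product has integral in $(0,1)$. Hence $0<\Delta\le1$ by induction.

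Next we show by induction that, for positive numbers $\theta_1,\dots,\theta_n$,

$$s_{k-1}-s_k\ge\theta_k\sum_{i=0}^{k-1}\frac1{\omega_i-\omega_k}\ \ (1\le k\le n)\quad\Longrightarrow\quad\Delta\ge\prod_{k=1}^n(1-e^{-\theta_k})^k.\tag{23}$$

Restrict (22) to the box $s_k<\tau_k<s_k+\theta_k/|\omega_k|$, which lies in the domain of integration. On this box, for $k\ge2$,

$$\tau_{k-1}-\tau_k\ge s_{k-1}-s_k-\frac{\theta_k}{|\omega_k|}\ge\theta_k\sum_{i=1}^{k-1}\frac1{\omega_i-\omega_k}.$$

By the induction hypothesis, the inner $\Delta$ is at least $\prod_{k=2}^n(1-e^{-\theta_k})^{k-1}$. The remaining factors integrate to $\prod_{k=1}^n(1-e^{-\theta_k})$. This proves (23).

Under the gap conditions of the lemma, $\omega_i-\omega_k\ge\alpha(k^4-i^4)/4\ge\alpha k^3(k-i)/4$ for $i<k$. The sum in (23) is thus at most $4(1+\ln k)/(\alpha k^3)$, and we may take $\theta_k=\alpha\eta k/(4(1+\ln k))$. Since $\sum_kke^{-\theta_k}<\infty$, the number $\kappa(\alpha,\eta)=\prod_{k=1}^\infty(1-e^{-\theta_k})^k$ is positive. $\triangleleft$

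**Proof of Theorem 1:** Choose $\eta>0$ with $d_k\ge\eta/k^2$ for $1\le k\le N$, and put $\kappa=\kappa(\alpha,\eta)$. By (6) and admissibility, the constant

$$Z=2+\sum_{i=1}^N\left(e^{-(\nu_{i-1}-\nu_i)d_i}+e^{-(\nu_i-\nu_{i+1})d_i}\right)$$

is finite.

Fix $t\in[t_j,t_{j+1})$. Let $s_0>\dots>s_n$, with $n=n_j$, be the nodes selected at $t_j$, and put $s_{-1}=t$. For $\tau\in[0,t]$ define

$$p(\tau)=\#\{k\in\{0,\dots,n\}:s_k\ge\tau\},\qquad W(\tau)=\exp\Big(\int_\tau^t\nu_{p(s)}ds\Big).$$

Since $p=k$ on $(s_k,s_{k-1}]$, we have

$$W_k:=W(s_k)=\exp\Big(\sum_{i=0}^k\nu_i(s_{i-1}-s_i)\Big).$$

We first bound the error in terms of $W$, and then compare $W$ with $\beta$.

*Step 1: the weights of the samples.* The matrix $V=(e^{\nu_ms_k})_{k,m=0}^n$ is invertible by Lemma 1. Therefore (10) has a unique solution, and

$$\hat u[t]=v[t]+\sum_{k=0}^nL_k\big(y(s_k)-\langle c,v[s_k]\rangle\big),\qquad L_k=\sum_{m=0}^ne^{\nu_mt}(V^{-1})_{mk}\frac{\psi_m}{b_m}.\tag{24}$$

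The identity $V^{-1}V=I$ gives

$$\sum_{k=0}^nb_me^{\nu_ms_k}L_k=e^{\nu_mt}\psi_m,\qquad m=0,\dots,n.\tag{25}$$

We estimate $(V^{-1})_{mk}$ by Cramer's rule. By Lemma 1, $\det V$ is at least $\kappa$ times the product of the diagonal entries of $V$. Also by Lemma 1, the minor without row $k$ and column $m$ is positive and at most the product of its own diagonal entries. Cancelling common factors, we obtain

$$\kappa\,|(V^{-1})_{mk}|\le e^{-\nu_ms_m}\times\begin{cases}\exp\left(\sum_{i=m+1}^k\nu_i(s_{i-1}-s_i)\right),&m\le k,\\[1mm]\exp\left(-\sum_{i=k+1}^m\nu_{i-1}(s_{i-1}-s_i)\right),&m>k.\end{cases}$$

In the first case the last factor equals $W_k/W_m$. In the second it is at most $W_k/W_m$, because $\nu_{i-1}\ge\nu_i$. Furthermore, $s_{i-1}-s_i\ge d_i$ for $i\ge1$, so

$$\frac{e^{\nu_m(t-s_m)}}{W_m}=\exp\Big(-\sum_{i=0}^m(\nu_i-\nu_m)(s_{i-1}-s_i)\Big)\le E_m.$$

Consequently,

$$e^{\nu_mt}|(V^{-1})_{mk}|\le\kappa^{-1}E_mW_k,\qquad\|L_k\|_r\le\kappa^{-1}\Gamma_rW_k.\tag{26}$$

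*Step 2: the error formula.* Let $e=\hat u-u$ and $e_0=\hat u_0-u_0$. From (3), (4) and (24),

$$e[t]=K(0)e_0-\int_0^tK(\tau)g[\tau]\,d\tau+\sum_{k=0}^nL_k\,\xi(s_k),\tag{27}$$

where

$$K(\tau)h=S(t-\tau)h-\sum_{0\le k<p(\tau)}L_k\langle c,S(s_k-\tau)h\rangle .$$

*Step 3: a bound for $K$.* Fix $\tau\in[0,t]$ and write $p=p(\tau)$. Split $h\in X_r$ as $h=h_1+h_2$, where $h_1$ is the orthogonal projection on $\operatorname{span}\{\psi_0,\dots,\psi_{p-1}\}$. Both parts have $L^2$ and $X_r$ norms at most $\|h\|_r$.

We start with $h_2$. For $s\ge0$ we have $\|S(s)h_2\|_r\le e^{\nu_ps}\|h\|_r$. Since $\nu_{p(s)}\ge\nu_p$ on $[\tau,t]$, it follows that $\|S(t-\tau)h_2\|_r\le W(\tau)\|h\|_r$. For $k<p$,

$$W_k\|S(s_k-\tau)h_2\|\le W(\tau)\|h\|_r\exp\Big(-\int_\tau^{s_k}(\nu_{p(s)}-\nu_p)\,ds\Big).\tag{28}$$

The integrand is non-negative, so the exponential is at most $1$. If $k\le p-2$, the range of integration contains $(s_{k+1},s_k]$, and the exponential is at most $e^{-(\nu_{k+1}-\nu_{k+2})d_{k+1}}$.

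We turn to $h_1$, which vanishes if $p=0$. For $p\ge1$, $S(s)h_1$ is defined for all real $s$, and $\|S(-s)h_1\|\le e^{-\nu_{p-1}s}\|h\|_r$ for $s\ge0$. By (25),

$$S(t-\tau)h_1=\sum_{k=0}^nL_k\langle c,S(s_k-\tau)h_1\rangle,\qquad\text{so}\qquad K(\tau)h_1=\sum_{k=p}^nL_k\langle c,S(s_k-\tau)h_1\rangle .$$

For $k\ge p$ we have $s_k<\tau$ and

$$W_k\|S(s_k-\tau)h_1\|\le W(\tau)\|h\|_r\exp\Big(-\int_{s_k}^\tau(\nu_{p-1}-\nu_{p(s)})\,ds\Big).\tag{29}$$

Again the exponential is at most $1$. If $k>p$, the range of integration contains $(s_k,s_{k-1}]$, and the exponential is at most $e^{-(\nu_{k-1}-\nu_k)d_k}$.

The exponentials in (28) and (29) therefore sum to at most $Z$. Together with (26), this gives

$$\|K(\tau)h\|_r\le\left(1+\kappa^{-1}\Gamma_rZ\|c\|\right)W(\tau)\|h\|_r.\tag{30}$$

*Step 4: comparison of $W$ with $\beta$.* This is the only step that uses $T$. Let $A_i=t-s_{i-1}$ for $i=1,\dots,n+1$. Then

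$$\ln W(\tau)=\nu_0(t-\tau)-\sum_{i=1}^{n+1}(\nu_{i-1}-\nu_i)(t-\tau-A_i)_+ .\tag{31}$$

We have $A_1<T$. For $1\le i\le n$, the sampling time that follows $s_i$ exceeds $s_{i-1}-d_i$ by (9), and it is at most $s_i+T$. Hence $d_i\le A_{i+1}-A_i<T+d_i$. Summing, we get

$$A_i\le a_i-d_i,\qquad i=1,\dots,n+1.\tag{32}$$

In formula (12) for $\beta(t-\tau)$, the terms with $i\ge n+2$ vanish. Indeed, if $n=N$, then $\nu_{i-1}=\nu_i$ for these $i$. If $n<N$, the selection stopped because $s_n<d_{n+1}$, so $t=A_{n+1}+s_n<a_{n+1}$.

A termwise comparison of (12) and (31), based on (32), now yields

$$W(\tau)\le\beta(t-\tau),\qquad\tau\in[0,t].\tag{33}$$

For $\tau=s_k$ with $k\ge1$ we have $t-\tau=A_{k+1}$, and the comparison of the terms $i=k$ leaves the margin

$$(A_{k+1}-A_k)-(A_{k+1}-a_k)_+=\min(A_{k+1}-A_k,\ a_k-A_k)\ge d_k .$$

Thus $W_k\le e^{-(\nu_{k-1}-\nu_k)d_k}\beta(t-s_k)$ for $k\ge1$. With (26), and (33) for $k=0$, we obtain

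$$\Big\|\sum_{k=0}^nL_k\,\xi(s_k)\Big\|_r\le\kappa^{-1}\Gamma_rZ\max_{t_i\le t}\beta(t-t_i)|\xi(t_i)|.\tag{34}$$

Inserting (30), (33) and (34) in (27) proves (13) with

$$M_r=1+\kappa^{-1}\Gamma_rZ\,(1+\|c\|).\qquad\triangleleft$$

**Proof of Theorem 2:** We use the indistinguishability argument of optimal recovery [16]. Take $\hat u_0=0$ and $f=0$. Estimate (14) with $u_0=0$ and $\xi=0$ shows that the estimator returns $0$ when all samples vanish. The same samples are produced by $u_0=h$ and $\xi(t_i)=-\langle c,S(t_i)h\rangle$. Hence, for every $h\in L^2$, every schedule in $\Sigma_T$ and all $t\ge 0$,

$$\|S(t)h\|\le\Phi(t)\|h\|+\gamma\max_{t_i\le t}|\langle c,S(t_i)h\rangle|.\tag{35}$$

(a) If $\sigma^*<+\infty$, the infimum in (5) is attained. So there is a unit eigenfunction $h$ with eigenvalue $-\sigma^*$ and $\langle c,h\rangle=0$. Then (35) gives $\Phi(t)\ge e^{-\sigma^*t}$, and $\Phi(t)\to0$ forces $\sigma^*>0$. From now on we take $\sigma=\sigma^*$.

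(b) Let $p$ be the index with $\nu_p=0$. Put $w_m=e^{-\nu_mT}$, so that $0<w_0<\dots<w_p=1$, and let

$$\zeta_m=\prod_{0\le l\le p,\ l\ne m}(w_m-w_l)^{-1},\qquad m=0,\dots,p.$$

The sum $\sum_m\zeta_mw_m^k$ is the divided difference of $w\mapsto w^k$ at $w_0,\dots,w_p$. It is zero for $0\le k<p$. For $k\ge p$ it is the sum of all monomials of degree $k-p$ in $w_0,\dots,w_p$. Since $w_p=1$, for all $k\ge0$

$$\Big|\sum_{m=0}^p\zeta_mw_m^k\Big|\le\prod_{m<p}(1-w_m)^{-1}.$$

Also, $|\zeta_0|\ge\prod_{l=1}^pw_l^{-1}$.

Apply (35) with $t_i=iT$, $t=jT+\theta$, $0\le\theta<T$, and $h=\sum_{m\le p}\zeta_mw_m^j\psi_m/b_m$. The norm of $h$ is bounded in $j$. Moreover, $\langle c,S(t_{j-k})h\rangle=\sum_m\zeta_mw_m^k$ and $\|S(t)h\|\ge|\zeta_0|e^{\nu_0\theta}/\|c\|$. Letting $j\to\infty$ and then $\theta\to T$, we find

$$\|c\|^{-1}\prod_{m<p}w_m^{-1}\le\gamma\prod_{m<p}(1-w_m)^{-1},$$

which is the claim.

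(c) Fix $t\ge T$. Write $t+\delta/2=jT+\theta$ with an integer $j\ge1$ and $\theta\in(0,T]$. Put $\varepsilon=\delta/2$ if $\theta\ge\delta/2$, and $\varepsilon=\delta$ otherwise. Then $t_1:=t+\varepsilon-jT$ lies in $[\delta/2,T]$.

The schedule $t_0=0$, $t_i=t_1+(i-1)T$ for $i\ge1$ belongs to $\Sigma_T$. Its gaps are at least $\delta/2$, and $t_j\le t<t_{j+1}$. Its sampling times in $[0,t]$ are

$$s_k=t_{j-k}=(t+\varepsilon-(k+1)T)_+,\qquad k=0,\dots,j.$$

Let $F$ be the matrix $(e^{\nu_ms_k})$ with rows $k=0,\dots,j$ and columns $m=0,\dots,j+1$. Let $F_m$ be $F$ without column $m$, and now set

$$\zeta_m=(-1)^m\exp\Big(-\sum_{k=0}^j\nu_ks_k\Big)\det F_m .$$

Then $F\zeta=0$, by expansion of a determinant with a repeated row. The $k$-th diagonal entry of $F_m$ is $e^{\nu_ks_k}$ or $e^{\nu_{k+1}s_k}$, and $s_k\ge0$. So the upper bound of Lemma 1 gives $|\zeta_m|\le1$. Its lower bound, applied with $\omega_k=\nu_{k+1}$ and $\kappa=\kappa(\alpha,\delta/2)$, gives

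$$e^{\nu_0t}\zeta_0\ge\kappa\exp\Big(\nu_0t-\sum_{k=0}^j(\nu_k-\nu_{k+1})s_k\Big)=\kappa e^{-\nu_0\varepsilon}B_T(t+\varepsilon)\ge\kappa e^{-\nu_0\delta}B_T(t+\delta).$$

The last inequality holds because $e^{-\nu_0s}B_T(s)$ is non-increasing.

Take $h=\sum_{m=0}^{j+1}\zeta_m\psi_m/b_m$. Since $F\zeta=0$, the maximum in (35) is zero. Since $j+1\le2+t/T$, we have $\|h\|\le\Lambda(t)$. Finally, $\|S(t)h\|\ge e^{\nu_0t}\zeta_0/|b_0|$. Hence (16) holds with $C=\kappa e^{-\nu_0\delta}/|b_0|$.

(d) Suppose that $\Phi(t)\le e^{-at^5}$ for some $a>0$ and all large $t$. By (a), $\sigma^*=+\infty$. For $n\ge n_*$, (35) with $h=\phi_n$ gives $e^{\mu_nt}\le\Phi(t)+\gamma|c_n|$. Choose $t=Rn$, where $R>0$ and $aR^4=2\pi^4$. For large $n$,

$$\Phi(Rn)\le e^{-2\pi^4Rn^5}\le\tfrac12e^{\mu_nRn}.$$

Thus $\gamma|c_n|\ge\frac12e^{\mu_nRn}$, and so $\ln(1/|c_n|)=O(n^5)$. $\triangleleft$

**Proof of Corollary 1:** (a) We have $\rho(s)=-\sigma^*$ for $s\ge a_{N+1}$. The lower bound is Theorem 2(a).

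In parts (b)–(d) we have $\nu_k\sim-\pi^4k^4$. Hence, as $t\to\infty$, for each fixed $\theta>0$,

$$\ln B_T(t)\sim-\frac{\pi^4t^5}{5T^4},\qquad\ln\frac{B_T(t+\theta)}{B_T(t)}\sim-\frac{\theta\pi^4t^4}{T^4}.\tag{36}$$

(b) The first claim holds because $\rho(s)\to-\infty$. If $\ln(1/|c_n|)=O(n^5)$, choose a bounded admissible sequence by Proposition 1(b). Then $\beta\le B_{T'}$ with $T'=T+\sup_kd_k$, and (36) applies. The converse is Theorem 2(d).

(c) Since $d_k\to0$, we have $a_k\sim kT$, and so $\rho(s)\sim-\pi^4s^4/T^4$. Integration gives the limit in (17). The inequality follows from (16), (36) and $\ln\Lambda(t)=o(t^5)$.

(d) The sequence is admissible by Proposition 1(d), and $a_i\le iT+\delta/2$. By (12) and (15), $\beta(t)\le e^{\nu_0\delta/2}B_T(t-\delta/2)$ for $t\ge\delta/2$. The second relation in (36) absorbs the constant factors, which gives the upper bound. For the lower bound, apply (16) with $\min(\delta/2,T)$ in place of $\delta$. Since $\ln\Lambda(t)=o(t^4)$, the same relation absorbs $C/\Lambda(t)$.

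(e) By (12), $\sup\beta=\exp\left(\sum_k(\nu_k)_+(T+d_{k+1})\right)$, and $M_0$ does not depend on $T$. Theorem 2(b) gives the lower bound with $C_2=\|c\|^{-1}\prod_{\mu_n>0}(1-e^{-\mu_n})$. $\triangleleft$

**Proof of Proposition 2:** Since $d_k\le T$, the observer (9)–(11) has $s_k=(j-k)T$ and $n_j=\min(j,N)$. By Remark (c) it has the form (19), where $\ell_j$ is the weight $L_0$ of (24) at $t=t_j$.

Write $\ell_j=\sum_{m\le n_j}\zeta_m\psi_m/b_m$ and $w_m=e^{-\nu_mT}$. The interpolation conditions say that $\sum_m\zeta_mw_m^k$ equals $1$ for $k=0$ and $0$ for $1\le k\le n_j$. By Lagrange interpolation at the point $0$,

$$\zeta_m=\prod_{0\le l\le n_j,\ l\ne m}(1-w_m/w_l)^{-1}.$$

If $N<\infty$, this shows that $\ell_j=\ell$ for $j\ge N$. If $N=\infty$, the products converge because $\sum_l1/w_l<\infty$. Moreover, $|\zeta_m|\le\kappa^{-1}E_m$ by (26), since $W_0=1$ at $t=t_j$. As $\Gamma_r<\infty$, dominated convergence gives $\ell\in X_r$ and $\ell_j\to\ell$ in $X_r$.

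Now fix $t$ and the data $e_0=\hat u_0-u_0$, $g$, $\xi$. Let $J\ge1$ be an integer and $0<\varepsilon<T$. Run the observer (9)–(11) from zero initial error, with $g$ and $\xi$ delayed by $JT$. Before time $JT$, let the noise and the disturbance vanish, except that the disturbance equals $-e_0/\varepsilon$ on $[JT-\varepsilon,JT)$. The error just before $JT$ is then $\varepsilon^{-1}\int_0^\varepsilon S(s)e_0\,ds$, which tends to $e_0$ in $X_r$ as $\varepsilon\to0$.

The error at time $JT+t$ is obtained from this value by the flow and by $\lfloor t/T\rfloor+1$ jumps with gains $\ell_J,\ell_{J+1},\dots$. It depends continuously, in $X_r$, on the starting value and on these gains. As $\varepsilon\to0$ and $J\to\infty$, it therefore tends to the error of the constant-gain observer at time $t$.

By Theorem 1, its norm is bounded by the right-hand side of (13) with $\beta(t)\|e_0\|_r$ replaced by $\|e_0\|_r\,\varepsilon^{-1}\int_0^\varepsilon\beta(t+s)\,ds$. Since $\beta$ is continuous, (13) follows in the limit. $\triangleleft$

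## 6 Conclusion and Perspective

For detectable LK-S systems with a non-local output, the bound $T$ on the sampling gaps does not restrict the existence of a robust observer. It governs the performance. The optimal noise gain is of order $e^{\Omega T}$ for large $T$. When all modes are observable and $\ln(1/|c_n|)=o(n^5)$, the optimal worst-case transient is $\exp\left(-(1+o(1))\pi^4t^5/(5T^4)\right)$. One observer, designed without knowledge of $T$, attains both.

The exact optimal rate for kernels with faster decaying non-zero coefficients is not determined here. It would also be useful to know how much of the rate survives errors in $q$ or in the time stamps.
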